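\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bib}{\par\noindent\hangindent=0.5 true cm\hangafter=1}
\newcommand{\osc}{\mathop{\rm osc}\nolimits}
\newcommand{\ii}{{\rm i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\hspace{6pt}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title{\bf Optimal specification tests for the variance function in nonparametric regression with irregular errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Specification testing for the conditional variance is studied in a nonparametric location-scale model whose error law is unknown and need not have a density. Suppose that this law is regular apart from finitely many singular points, such as atoms, poles or jumps. With fewer than two such points, no test improves on the usual rate $n^{-1/2}$. With two or more, the optimal rate is polynomially faster, and we determine it up to logarithmic factors in every dimension and for every H\"older smoothness of the regression function. For one covariate and a twice differentiable regression function it is $n^{-5/6}$ under uniform errors and $n^{-3}$ under errors with two atoms. A single test attains all these rates without knowing the error law, and it keeps its level in finite samples for every error law. Optimal confidence sets for the shape of the variance function are also obtained.
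\end{abstract}

\section{Introduction}

Consider a response $Y$ and a covariate $X$, with values in $R=[0,1]^d$, that are related through
\begin{equation}\label{model}
Y=m(X)+\sigma(X)\varepsilon .
\end{equation}
The error $\varepsilon$ is independent of $X$ and has mean $0$ and variance $1$. Its law $F$ is unknown, as are the regression function $m$ and the variance function $\sigma^2$. Given a family $\cS$ of positive functions and $n$ independent observations, the aim is to test
\[
H_0:\ \sigma=c\,s \quad\mbox{for some } s\in\cS \mbox{ and some } c>0
\]
against its negation. The choice $\cS=\{1\}$ gives homoscedasticity, and $\cS=\{s_\theta\}$ gives the usual parametric variance models. Nonparametric families are also allowed.

Dette et al.\ (2007) tested a parametric variance model by comparing the distributions of two sets of residuals. Pardo-Fern\'andez and Jim\'enez-Gamero (2018), henceforth PJ, made the comparison through characteristic functions. This frees the theory from any assumption about an error density, and their simulations include errors with an atom. Both papers take $d=1$ and two derivatives. Both tests have power against certain alternatives at distance $n^{-1/2}$, and both have a degenerate limit under homoscedasticity. Once arbitrary errors are admitted, however, it is no longer clear that $n^{-1/2}$ is the right target. This paper asks which error laws permit a faster rate, what that rate is, and whether it can be reached by a test that remains valid for all of them.

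The minimax theory of variance functions does not answer these questions. It deals with normal errors or with the least favourable law in a moment class, and its rates are never faster than $n^{-1/2}$ (see Wang et al., 2008, Shen et al., 2020, Kotekal and Kundu, 2025, Aronow and Lopatto, 2026). Faster rates under irregular errors are known in other problems. Some of them are parametric (Ibragimov and Has'minskii, 1981, Chernozhukov and Hong, 2004); some concern a location or a linear regression with unknown error law (Compton and Valiant, 2025, Compton and Schramm, 2026, Wang and Gao, 2026); and some concern a nonparametric boundary (Hall and Van Keilegom, 2009, Jirak et al., 2014). The closest result is that of Rei\ss\ and Selk (2017). They estimate integrals of a boundary of smoothness $\beta\le1$, at which the density jumps, at the rate $n^{-(\beta+1/2)/(\beta+1)}$. That exponent is one case of the formula below. As far as we know, the optimal rate for the variance function, with a nonparametric $m$ and an irregular $F$, has not been determined.

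Let $m$ have smoothness $\beta$. Each singular point of $F$ has an order $\gamma\in[0,2)$, such that the mass within distance $x$ of it is about $x^\gamma$. An atom has order $0$ and a jump of the density has order $1$. If $\gamma_1\le\gamma_2$ are the two smallest orders, put
\begin{equation}\label{qk}
q=\gamma_1+\frac d\beta,\qquad
\kappa=\min\Big\{2,\ \gamma_1+\gamma_2+\frac{d}{\min(\beta,1)}\Big\}.
\end{equation}
We prove that, up to logarithmic factors, the optimal rate for detecting local alternatives is $n^{-\lambda}$, where
\begin{equation}\label{lambda}
\lambda=\frac1{\gamma_2}\quad\mbox{if }\gamma_2\ge q,\qquad\qquad
\lambda=\frac1q+\frac{q-\gamma_2}{q\kappa}\quad\mbox{if }\gamma_2<q .
\end{equation}
This exponent always exceeds $1/2$. By contrast, a single singular point, however sharp, does not allow a rate faster than $n^{-1/2}$.

The reason can be read from the characteristic function of $\varepsilon$. At high frequencies it is a sum of waves $e^{\ii ta_j}$, one for each singular point $a_j$. An error in $m$ multiplies all the waves by the same factor, whereas a change of scale alters their relative phases. Two waves therefore reveal changes of scale that may be far smaller than the error with which $m$ can be estimated.

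Section~\ref{test} constructs the test. Section~\ref{main} gives its level, its power and a matching lower bound. Section~\ref{estimation} deals with estimation, Section~\ref{examples} works out examples, and Section~\ref{discussion} discusses what remains open. The proofs are in the Appendix.

We use the following notation: $\|g\|_\beta$ is the H\"older norm on $R$, that is, the sum of the supremum norms of the derivatives of order at most $k=\lceil\beta\rceil-1$ and of the $(\beta-k)$-H\"older constants of those of order $k$; $\bar\beta=\min(\beta,1)$; $\osc_Ag=\sup_Ag-\inf_Ag$ and $\osc g=\osc_Rg$; $|A|$ is the volume of $A$; $*$ denotes convolution; $c$, $C$ and $K$ are positive constants that do not depend on $n$ and may change from line to line; $x\asymp y$ means $cy\le x\le Cy$; limits are taken as $n\to\infty$.

\section{The test statistic}\label{test}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be a random sample from \eqref{model}. Fix $\beta,L>0$ and let $\cM=\{\mu:\|\mu\|_\beta\le L\}$. For a level $\alpha\in(0,1)$, the critical value is
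\[
t_n=2+\{\log(48n^{11}/\alpha)\}^{1/2}.
\]
Let $\cA$ be the set of dyadic subcubes of $R$ of volume at least $1/n$. Cubes of equal size are taken to be disjoint. For non-negative set functions $G$ and $G'$, let
\[
D(G,G')=\sup_I\big|G(I)^{1/2}-G'(I)^{1/2}\big|,
\]
where $I$ runs over the intervals of $\mathbb R$ or, in the plane, over products of two intervals. When $G$ and $G'$ are computed from $N$ and $N'$ sampling units, put $\bar D=D/(N^{-1/2}+N'^{-1/2})$, with $\bar D=0$ if $NN'=0$.

The first stage uses the indices $j\le n/2$. A candidate $(\mu,s)\in\cM\times\cS$ has null residuals
\[
e_j=\{Y_j-\mu(X_j)\}/s(X_j).
\]
For $A\in\cA$, let $\hat G_A$ be the empirical law of the $e_j$ with $X_j\in A$. We also compare residuals at nearby covariates. Let $\ell$ be a dyadic length with $\ell^d\ge n^{-2}$, and let $2\le J\le n$. Each dyadic cube of side $\ell$ inside $A$ that contains at least $J$ covariates supplies one \emph{group}, formed by the first $J$ of them. Let $\hat G_{A,\ell,J}(I)$ be the proportion of these groups that contain indices $j\ne k$ with $(e_j,e_k-e_j)\in I$. Here the sampling units are the groups. Define
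\[
T_{1n}(\mu,s)=\max_{A,B\in\cA}\ \max_{\ell,J}\ \max\big\{\bar D(\hat G_A,\hat G_B),\ \bar D(\hat G_{A,\ell,J},\hat G_{B,\ell,J})\big\}
\]
and $\cC=\{(\mu,s):T_{1n}(\mu,s)\le t_n\}$. As a pilot curve, take
\begin{equation}\label{pilot}
\hat m\in\mathop{\arg\min}_{\|\bar m\|_\beta\le\log n}\ \sup_{(\mu,s)\in\cC}\osc\{(\mu-\bar m)/s\},
\end{equation}
or $\hat m=0$ if $\cC$ is empty. This minimizes a continuous function over a set that is compact in the supremum norm. We take $\cS$ to be a Borel set and choose $\hat m$ measurably.

The second stage uses the indices $j>n/2$. Let $\hat H_A$ and $\nu_A$ be the empirical laws, over those $j$ with $X_j\in A$, of
\[
Z_j=\frac{Y_j-\hat m(X_j)}{s(X_j)}\qquad\mbox{and}\qquad\frac{\mu(X_j)-\hat m(X_j)}{s(X_j)},
\]
respectively. With $N$ and $N'$ equal to the numbers of these covariates in $A$ and in $B$, define
\[
T_{2n}(\mu,s)=\max_{A,B\in\cA}\bar D(\hat H_A*\nu_B,\ \hat H_B*\nu_A).
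\]
The set of accepted variance shapes is
\[
\hat\cS=\big\{s\in\cS:\ \max\{T_{1n}(\mu,s),T_{2n}(\mu,s)\}\le t_n\mbox{ for some }\mu\in\cM\big\},
\]
and the test rejects $H_0$ when $\hat\cS$ is empty.

\begin{remark}\rm
The second stage makes no attempt to remove the error of $\hat m$. It adds the error made in $B$ to the residuals in $A$, and conversely, so that under $H_0$ both sides estimate the same law. This is the cross-relation used for blind channel identification by Xu et al.\ (1995). Confidence regions defined by multiscale conditions on residuals appear in Davies et al.\ (2009), and Compton and Valiant (2025) compare square roots of interval counts to estimate a location. Close pairs of covariates are used for variance estimation by Shen et al.\ (2020), Aronow and Lopatto (2026) and Dobriban et al.\ (2026).
\end{remark}

\section{Main results}\label{main}

We call $a$ a \emph{singular point of order $\gamma\in[0,2)$} of $F$ if, on a punctured neighbourhood of $a$, $F$ has an infinitely differentiable density $f$ with
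\begin{equation}\label{symbol}
|f^{(k)}(y)|\le C_k\,f(y)\,|y-a|^{-k},\qquad k=1,2,\dots,
\end{equation}
and one of the following holds:
\begin{itemize}
\item $\gamma=0$ and $F\{a\}>0$;
\item $\gamma>0$, $F\{a\}=0$ and $x^{1-\gamma}f(a\pm x)\to c_\pm<\infty$ as $x\downarrow0$, where $c_++c_->0$, and $c_+\ne c_-$ if $\gamma=1$.
\end{itemize}
This covers atoms, poles, jumps, and the endpoints of gamma, Weibull and beta laws with shape parameter below $2$. The following assumptions will be needed for the statements on power.

\begin{description}
\item[Assumption A:]
\item[\qquad A.1] $X$ has a density with values in $[1/L_1,L_1]$.
\item[\qquad A.2] $m\in\cM$.
\item[\qquad A.3] $\|\log\sigma\|_\beta\le L_1$, and $\|\log s\|_\beta\le L_1$ for all $s\in\cS$.
\item[Assumption B:] $F$ has finitely many singular points $a_1,a_2,\dots$, possibly none, of orders $\gamma_1\le\gamma_2\le\cdots$. Elsewhere it has a density $f$ such that $\sqrt f$ is locally absolutely continuous, and $(1+y^2)\{(\sqrt f)'(y)\}^2$ is integrable outside every neighbourhood of the set of singular points.
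\end{description}

The test does not use $L_1$. Assumption B is needed only for lower bounds.

Given two singular points of orders $\gamma_1\le\gamma_2$, let $q$ and $\kappa$ be as in \eqref{qk}, and define
\begin{equation}\label{info}
\delta=n^{-1/q},\qquad
\cI_n(\Delta)=\begin{cases}
n\Delta^{\gamma_2},&\Delta\ge\delta,\\
n\delta^{\gamma_2}(\Delta/\delta)^{\kappa},&0<\Delta<\delta .
\end{cases}
\end{equation}
Then $\cI_n(n^{-\lambda})=1$. If there are fewer than two singular points, we put $\gamma_1=\gamma_2=2$, so that $\cI_n(\Delta)=n\Delta^2$ and $\lambda=1/2$. Theorems~\ref{upper} and \ref{lower} show that $v\,\cI_n(\Delta)$ is the information in the sample about a change of size $\Delta$ in $\log\sigma$ on a set of volume $v$.

\subsection{Behaviour under the null hypothesis}

\begin{theorem}\label{level}
Suppose that $m\in\cM$ and $\sigma=cs$ with $s\in\cS$. Then $P(s\in\hat\cS)\ge1-\alpha$ for every $n\ge2$, every law of $X$ and every $F$. In particular, the test has level $\alpha$.
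\end{theorem}

\subsection{Consistency}

From now on $F$ is fixed, and $\alpha$ may be any number in $[1/n,1)$. Statements that hold with probability tending to one do so uniformly over Assumption A.

\begin{theorem}\label{consistency}
Suppose that Assumption A holds, and let $F$ be arbitrary. There are numbers $\eta_n\to0$ such that, with probability tending to one, $\osc\log(\sigma/s)\le\eta_n$ for all $s\in\hat\cS$.
\end{theorem}

Hence the test is consistent against every fixed alternative when $\cS$ is closed in the supremum norm.

\subsection{Local power}

For a non-constant continuous function $r$, let $v_n(r)$ be the largest dyadic volume such that $\osc_Ar\le(\osc r)/\log^2n$ for all dyadic cubes $A$ of that volume.

\begin{theorem}\label{upper}
Suppose that Assumption A holds and that either
\begin{itemize}
\item[(a)] $F$ has two singular points of orders $\gamma_1\le\gamma_2$, and is arbitrary elsewhere; or
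\item[(b)] $F$ is arbitrary, $\beta\ge d/2$, and we put $\gamma_1=\gamma_2=2$.
\end{itemize}
There is a constant $K$ such that, with probability tending to one, every $s\in\hat\cS$ for which $r=\log(\sigma/s)$ is not constant satisfies
\[
v_n(r)\,\cI_n(\osc r)\le\log^Kn .
\]
\end{theorem}

The converse holds even for tests that know $F$, the law of $X$ and the two competing variance functions.

\begin{theorem}\label{lower}
Suppose that A.1 and Assumption B hold, and let $\|\log s\|_\beta<\infty$. There is a constant $K$ with the following property. Let $r_n$ vanish outside a set of volume $v_n$ and satisfy $|r_n|\le\Delta_n\to0$ and $\|r_n\|_\beta\to0$. If
\[
v_n\,\cI_n(\Delta_n)\le\log^{-K}n,
\]
then every sequence of tests $\phi_n$ satisfies
\[
\sup_{m\in\cM}E_{m,\,s}(\phi_n)+\sup_{m\in\cM}E_{m,\,s\exp(r_n)}(1-\phi_n)\ge1-o(1).
\]
\end{theorem}

We now specialize to a parametric null hypothesis and to local alternatives in a fixed direction,
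\[
H_{1,n}:\ \sigma(x)=s_{\theta_0}(x)\exp\{\Delta_nr(x)\},\qquad 0<\Delta_n\to0 .
\]

\begin{description}
\item[Assumption C:] $\cS=\{s_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^p$ compact and convex, $p\ge0$. The map $\theta\mapsto\log s_\theta$ is continuously differentiable for $\|\cdot\|_\beta$. The ratio $s_\theta/s_{\theta_0}$ is not constant for $\theta\ne\theta_0$. The function $1$ and the components of $\partial\log s_\theta/\partial\theta$ at $\theta_0$ are linearly independent.
\item[Assumption L:] $\|r\|_\beta<\infty$, and $r$ is not in the span of these $p+1$ functions.
\end{description}

\begin{corollary}\label{pitman}
Suppose that A.1 and Assumptions B, C and L hold. If $F$ has fewer than two singular points, suppose also, for part (a), that $\beta\ge d/2$. There is a constant $K$ such that:
\begin{itemize}
\item[(a)] if $\Delta_n\ge n^{-\lambda}\log^Kn$, the power of the test under $H_{1,n}$ tends to one, uniformly in $m\in\cM$;
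\item[(b)] if $\Delta_n\le n^{-\lambda}\log^{-K}n$, the infimum over $m\in\cM$ of the power of any test of level $\alpha$ is at most $\alpha+o(1)$.
\end{itemize}
\end{corollary}

Part (a) covers every direction that is not tangent to the null model, and it includes homoscedasticity. The tests of PJ and of Dette et al.\ (2007) have local power only when one particular linear functional of the direction is not zero.

\section{Estimation of the variance function}\label{estimation}

By Theorem~\ref{level}, $\hat\cS$ is a confidence set for the shape of $\sigma$, valid for every error law. Its size adapts to that law. For $\beta'\ge\beta$, put $\gamma'=\gamma_2+d/\beta'$ and
\[
\lambda'=\frac1{\gamma'}\quad\mbox{if }\gamma'\ge q,\qquad\qquad
\lambda'=\frac1q+\frac{q-\gamma'}{q(\kappa+d/\beta')}\quad\mbox{if }\gamma'<q .
\]
Thus $n^{-\lambda'}$ solves $\Delta^{d/\beta'}\cI_n(\Delta)=1$.

\begin{corollary}\label{est}
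Suppose that A.1, A.2 and Assumption B hold, and that $\beta\ge d/2$ if $F$ has fewer than two singular points. There is a constant $K$ such that the following hold.
\begin{itemize}
\item[(a)] Let Assumption C hold and $\sigma=cs_{\theta_0}$. With probability tending to one, $\|\theta-\theta_0\|\le n^{-\lambda}\log^Kn$ for all $\theta$ with $s_\theta\in\hat\cS$. Values within $n^{-\lambda}\log^{-K}n$ of $\theta_0$ cannot be distinguished from it, in the sense of Theorem~\ref{lower}.
\item[(b)] Let $\cS=\{s:\|\log s\|_{\beta'}\le L_2\}$, $L_2>0$, and $\sigma\in\cS$. With probability tending to one,
\[
\osc\log(\sigma/s)\le n^{-\lambda'}\log^Kn\quad\mbox{for all }s\in\hat\cS .
\]
For any estimator $\hat\sigma$,
\[
\sup_{m\in\cM,\ \sigma\in\cS}P\big\{\osc\log(\sigma/\hat\sigma)\ge n^{-\lambda'}\log^{-K}n\big\}\ge\tfrac12-o(1).
\]
\end{itemize}
\end{corollary}

With $\alpha=1/n$, any element of $\hat\cS$ therefore estimates $\sigma$, up to a constant factor, at the minimax rate in supremum norm, apart from logarithms.

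\section{Examples}\label{examples}

Table~\ref{tab} evaluates \eqref{lambda} in the setting of PJ. Their mixed-type law has one singular point, so that for it the exponent $1/2$ is optimal. A second atom raises the exponent to $3$.

\begin{table}[ht]
\caption{Optimal exponent $\lambda$ for $d=1$ and $\beta=2$. All laws are standardized.}\label{tab}
\medskip\centering
\begin{tabular}{lcc}
\hline
Error law & Smallest orders & $\lambda$\\
\hline
Normal, logistic & none & $1/2$\\
Exponential & $1$ & $1/2$\\
Mixture of a normal law and one atom & $0$ & $1/2$\\
Semicircle & $3/2,\ 3/2$ & $5/8$\\
Uniform; normal truncated on both sides & $1,\ 1$ & $5/6$\\
Mixture of a uniform law and one atom & $0,\ 1$ & $1$\\
Arcsine & $1/2,\ 1/2$ & $5/4$\\
Beta$(1/4,1/4)$ & $1/4,\ 1/4$ & $16/9$\\
Finite support; normal censored on both sides & $0,\ 0$ & $3$\\
\hline
\end{tabular}
\end{table}

There are three regimes. In each of them the sharpest singular point locates the curve $m+a_1\sigma$ to within about $\delta$, and the second one carries the information on the scale.
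\begin{itemize}
\item If $\gamma_2\ge q$, the error $\delta$ is negligible. The rate is the parametric one for a singularity of order $\gamma_2$.
\item If $\gamma_2<q$ and $\kappa=2$, about $n\delta^{\gamma_2}$ observations lie within $\delta$ of the curve $m+a_2\sigma$. Averaging over them gives $\delta(n\delta^{\gamma_2})^{-1/2}$. For two jumps and $d=1$, this is the rate of Rei\ss\ and Selk (2017).
\item If $\gamma_2<q$ and $\kappa<2$, which requires $d=1$, a few exceptional pairs are more informative than any such average. They have almost equal covariates, with one response near each curve.
\end{itemize}

\section{Discussion and extensions}\label{discussion}

We have found the optimal exponents for testing and estimating the shape of the variance function when the error law has at least two singular points. Not knowing that law costs at most a logarithmic factor, even if the level must hold for all error laws. The powers of the logarithm have not been optimized, and the exact ones remain open.

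The procedure shows what is statistically possible, but it is not a ready algorithm. The search over $(\mu,s)$ is not convex, the critical value is conservative, and $\beta$ and $L$ must be given. The test also relies on the independence of $\varepsilon$ and $X$. It does not examine the factor $c$, so a model that fixes $c$ needs a separate test for that one direction.

Some cases are not covered by the optimality results. They include interior cusps of a positive density, infinitely many singular points, and a variance function that is rougher than $m$. When there are fewer than two singular points and $\beta<d/2$, we prove validity, consistency and the lower bound, but no matching upper bound.

\appendix
\section{Proofs}

\subsection{Auxiliary results}

We begin with three elementary facts. First, if $\|g\|_\beta\le C$ and $\osc g\le\omega\le C$, then for every cube $A$ of side $\ell$,
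\begin{equation}\label{interp}
\osc_Ag\le C\omega\,(\ell/\omega^{1/\beta})^{\bar\beta}.
\end{equation}
For $\beta\le1$ this is the H\"older condition. For $\beta>1$, $g$ is within $C\omega$ of its Taylor polynomial on cubes of side $\min(1,\omega^{1/\beta})$, and Markov's inequality for polynomials gives $\|\nabla g\|\le C\omega^{1-1/\beta}$.

Second, for probability measures on $\mathbb R$, the triangle inequality in $L_2(\nu)$ gives
\begin{equation}\label{contract}
D(G*\nu,G'*\nu)\le D(G,G').
\end{equation}

Third, \eqref{symbol} with $k=1$ shows that on each side of a singular point either $f$ vanishes, or its values at comparable distances from the point are comparable. Hence, for small $x>0$,
\begin{equation}\label{mass}
F[a-x,a+x]\asymp x^\gamma,\qquad f(a\pm x)\le Cx^{\gamma-1}.
\end{equation}

\begin{lemma}\label{conc}
Consider $N$ independent random finite subsets of $\mathbb R$ or $\mathbb R^2$, with at most $n^2$ points in total. Let $\hat G(I)$ be the proportion of them that meet $I$, and let $G=E\hat G$. Then, for $x>0$,
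\[
P\{N^{1/2}D(\hat G,G)>2+x^{1/2}\}\le8n^8e^{-x}.
\]
\end{lemma}

\pf{Proof}
It suffices to treat the plane. Cut each axis at fewer than $n^2$ points, so that each open strip contains at most one point in expectation. On each axis, the cut points and the open gaps can be joined into at most $2n^4$ intervals. This gives at most $4n^8$ grid rectangles. Every rectangle lies between two grid rectangles $I^-\subset I^+$, the first possibly empty, with $NG(I^+)-NG(I^-)\le4$.

If $S$ is a sum of independent Bernoulli variables, Chernoff's bound and the inequality $k\log(k/l)-k+l\ge(\sqrt k-\sqrt l)^2$ give $P(|\sqrt S-\sqrt{ES}|>\sqrt x)\le2e^{-x}$. Apply this to the grid rectangles and use the monotonicity of $\hat G$ and $G$. $\Box$

\medskip
Fix an infinitely differentiable probability density $w$ supported in $[1,2]$, and put
\[
\Psi(x)=\int\sin(tx)\,w(t)\,dt .
\]
Then $\Psi(0)=0$ and $\Psi'\ge1/2$ on $[-1/2,1/2]$. The next lemma shows that this same function of a shift can be estimated at any singular point. It uses a deconvolution kernel in the manner of Stefanski and Carroll (1990).

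\begin{lemma}\label{wave}
Let $a$ be a singular point of order $\gamma$. For all small $u>0$ there is a real function $\psi_u$ such that, for every $M$, $|\psi_u(z)|+|\psi_u'(z)|\le C_M(1+|z|)^{-M}$ and
\[
u^{-\gamma}E\,\psi_u\{x+\rho(\varepsilon-a)/u\}=\Psi(x)+O(|\rho-1|+u^M),
\]
uniformly in $|x|\le1$ and $1/2\le\rho\le2$.
\end{lemma}

\pf{Proof}
Let $\chi$ be a smooth cut-off that equals one near $a$ and is supported in a small neighbourhood of $a$. Let $F_u$ be the image of $u^{-\gamma}\chi\,dF$ under $z=(y-a)/u$, and let $\varphi_u(t)=\int e^{\ii tz}dF_u(z)$. By \eqref{symbol} and \eqref{mass}, $F_u[-2,2]\le C$, and away from $0$ the $k$th derivative of the density of $F_u$ is bounded by $C_k|z|^{\gamma-1-k}$.

Split the integral with a smooth partition of unity into a piece on $[-2,2]$ and pieces on $|z|\asymp2^l$, $l\ge1$. After $M$ integrations by parts, the $k$th derivative of the $l$th piece is $O(2^{l(\gamma+k-M)})$ on $[1/2,4]$. So every derivative of $\varphi_u$ is bounded there, uniformly in $u$.

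As $u\to0$, each piece converges to the corresponding piece for the measure $c_\pm|z|^{\gamma-1}dz$, or for a mass $F\{a\}$ at $0$ if $\gamma=0$. Therefore $\varphi_u$ converges uniformly on $[1/2,4]$ to the Fourier transform of that measure. This is $F\{a\}$ if $\gamma=0$, and otherwise
\[
\Gamma(\gamma)\,t^{-\gamma}\big(c_+e^{\ii\pi\gamma/2}+c_-e^{-\ii\pi\gamma/2}\big).
\]
By the definition of a singular point, the limit does not vanish. Put
\[
\psi_u(z)={\rm Im}\int e^{\ii tz}\,\frac{w(t)}{\varphi_u(t)}\,dt .
\]
Integration by parts gives the bounds on $\psi_u$ and $\psi_u'$. They imply that $(1-\chi)\,dF$ contributes $O(u^M)$ to the left-hand side of the assertion. The contribution of $\chi\,dF$ is
\[
{\rm Im}\int e^{\ii tx}w(t)\frac{\varphi_u(\rho t)}{\varphi_u(t)}\,dt=\Psi(x)+O(|\rho-1|).\quad\Box
\]

For a point $z_0$ and a probability measure $G$, write
\[
\Lambda(G)=u^{-\gamma}\int\psi_u\{(z-z_0)/u\}\,dG(z).
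\]
Call $G$ \emph{thin} at $z_0$ if $G[z_0-x,z_0+x]\le Cx^\gamma$ for all $x\ge u$.

\begin{lemma}\label{stable}
Let $G$ be thin at $z_0$. In each of the following cases the probability measure $G'$ is also thin at $z_0$, with a larger constant.
\begin{itemize}
\item[(i)] If $D(G,G')\le\tau\le u^{\gamma/2}$, then $|\Lambda(G)-\Lambda(G')|\le C\tau u^{-\gamma/2}$.
\item[(ii)] If $Z\sim G$ and $Z'\sim G'$ satisfy $|Z'-Z|\le\eta(u+|Z-z_0|)$ with $\eta\le1/2$, then $|\Lambda(G)-\Lambda(G')|\le C\eta$.
\end{itemize}
\end{lemma}

\pf{Proof}
(i) For every interval, $|G(I)-G'(I)|\le2\tau G(I)^{1/2}+\tau^2$, so $G'$ is thin. For an interval with endpoints $z_0$ and $z_0+uz$, this bound is at most $C\tau u^{\gamma/2}(1+|z|)$. Integration by parts then gives
\[
|\Lambda(G)-\Lambda(G')|\le C\tau u^{-\gamma/2}\int|\psi_u'(z)|(1+|z|)\,dz .
\]
(ii) If $|Z'-z_0|\le x$ and $x\ge u$, then $|Z-z_0|\le3x$, so $G'$ is thin. By the mean value theorem, the two values of $\psi_u$ differ by at most $C\eta(1+|Z-z_0|/u)^{-3}$. Since $G$ is thin and $\gamma<2$, the expectation of this bound is at most $C\eta u^\gamma$. $\Box$

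\subsection{Proofs of the results on level and power}

\pf{Proof of Theorem \ref{level}}
Take the candidate $(m,s)$ and condition on the covariates. Then $e_j=c\varepsilon_j$, so the expectations of $\hat G_A$ and of $\hat G_{A,\ell,J}$ do not depend on $A$. Given also the first half of the sample, $\hat H_A$ has expectation $F_c*\nu_A$, where $F_c$ is the law of $c\varepsilon$.

There are at most $2n\{2+n(1+2\log_2n)\}\le6n^3$ of these set functions. By Lemma~\ref{conc}, with probability at least $1-\alpha$ each is within $D$-distance $t_nN^{-1/2}$ of its expectation. On that event $T_{1n}(m,s)\le t_n$. Comparing both $\hat H_A*\nu_B$ and $\hat H_B*\nu_A$ with $F_c*\nu_A*\nu_B$ and using \eqref{contract}, we also get $T_{2n}(m,s)\le t_n$. $\Box$

\medskip
The next two proofs share some notation. In case (a) of Theorem~\ref{upper}, let $a_1,a_2$ be the two singular points and $a=a_2-a_1$. Otherwise put $a_1=0$. Let $\xi=\varepsilon-a_1$, $\xi_j=\varepsilon_j-a_1$ and $m_1=m+a_1\sigma$. For a candidate $(\mu,s)$,
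\[
e_j=g(X_j)+\rho(X_j)\xi_j,\qquad g=(m_1-\mu)/s,\qquad \rho=\sigma/s .
\]
Here $\|g\|_\beta+\|\rho\|_\beta\le C$ and $\rho\asymp1$. The distance $D$ is invariant under a common translation and rescaling. We may therefore add a constant to $g$, and multiply $s$ by a constant of order one.

For each $\ell$ choose $J_\ell\ge2$ with $J_\ell\asymp\max(1,n\ell^d)$, so that each cube of side $\ell$ supplies a group with probability at least $c(n\ell^d/J_\ell)^2$. By A.1 one can take $J_\ell=\max\{2,\lfloor n\ell^d/(8L_1)\rfloor\}$. Let $E_n$ be the event on which the following hold for all $A\in\cA$ and all $\ell$ not exceeding the side of $A$.
\begin{itemize}
\item If $n|A|\ge\log^{5/4}n$, each half of the sample has at least $cn|A|$ covariates in $A$. If $|A|n^2\ell^d/J_\ell^2\ge\log^{5/4}n$, there are at least $c|A|n^2\ell^d/J_\ell^2$ groups of size $J_\ell$ in $A$.
\item The versions of $\hat G_A$ and $\hat G_{A,\ell,J_\ell}$ computed from the $\xi_j$ are within $D$-distance $C(\log n/N)^{1/2}$ of their conditional expectations.
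\item The same is true of the version of $\hat H_A$ computed from $Z_j^0=\{Y_j-\hat m(X_j)\}/\sigma(X_j)$.
\end{itemize}
Then $P(E_n)\to1$. The last two items follow from Lemma~\ref{conc}. The first follows from Chernoff's bound. That bound applies to the number of groups because increasing functions of distinct multinomial counts are negatively associated (Dubhashi and Ranjan, 1998).

The event $E_n$ does not refer to any particular candidate. From here on the arguments are deterministic on $E_n$, and all $o(\cdot)$ terms are uniform.

\pf{Proof of Theorem \ref{consistency}}
We show that, on $E_n$,
\begin{equation}\label{soft}
\sup_{(\mu,s)\in\cC}(\osc g+\osc\rho)=o(1).
\end{equation}
Otherwise, along a subsequence, there are outcomes in $E_n$, candidates in $\cC$, and points $x_n,x_n'$ at which $(g,\rho)$ converges to two different limits $(g_0,\rho_0)$ and $(g_0',\rho_0')$. Take dyadic cubes $A\ni x_n$ and $B\ni x_n'$ with volumes of order $n^{-1/2}$. By equicontinuity and the definition of $E_n$, $\hat G_A$ and $\hat G_B$ converge weakly to the laws of $g_0+\rho_0\xi$ and $g_0'+\rho_0'\xi$. Since $T_{1n}\le t_n$, we have $D(\hat G_A,\hat G_B)\to0$, so the two limit laws coincide. Comparing their variances and means gives a contradiction. $\Box$

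\pf{Proof of Theorem \ref{upper}}
Steps 1 to 3 treat case (a). Put $\delta_*=(\log^2n/n)^{1/q}$.

\step{Step 1: the pilot curve.}
We claim that $\osc g\le\delta_*$ for every candidate in $\cC$. Suppose that $\omega=\osc g>\delta_*$. Take dyadic cubes $A$ and $B$, with volumes of order $\delta_*^{d/\beta}\log^{-1/2}n$, that contain a maximizer and a minimizer of $g$. By \eqref{interp}, $g$ varies by $o(\omega)$ on each of them. Moreover $n|A|\delta_*^{\gamma_1}\asymp\log^{3/2}n$. So the $D$-distances bounded by $E_n$ and by $T_{1n}\le t_n$ for these cubes are $o(\omega^{\gamma_1/2})$.

By \eqref{soft} we may normalize so that $\min g=0$ and $\rho=1+o(1)$. Let $u=4\max g$, so that $u\asymp\omega\to0$. Let $\Lambda$ be the functional built from the singular point $a_1$, with $z_0=0$. For $X_j\in A$ we have $e_j=u/4+\xi_j+o(u+|\xi_j|)$. The law of $u/4+\xi$ is thin, so Lemmas~\ref{wave} and \ref{stable} give $\Lambda(\hat G_A)=\Psi(1/4)+o(1)$. In the same way $\Lambda(\hat G_B)=o(1)$. But Lemma~\ref{stable}(i) also gives $\Lambda(\hat G_A)-\Lambda(\hat G_B)=o(1)$. This contradiction proves the claim.

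For large $n$, $m_1$ is feasible in \eqref{pilot}. Hence, for every $(\mu,s)\in\cC$,
\begin{equation}\label{pilotbound}
\osc\{(\mu-\hat m)/s\}\le\delta_*,\qquad \osc U\le2\delta_*,\quad\mbox{where }U=(m_1-\hat m)/s .
\end{equation}

Now suppose that $(\mu,s)$ passes both stages, and that $\Delta=\osc\log\rho$ and $v=v_n(\log\rho)$ satisfy
\begin{equation}\label{contra}
v\,\cI_n(\Delta)>\log^Kn
\end{equation}
for a large $K$. We derive a contradiction. By \eqref{soft}, $\Delta\to0$, and \eqref{contra} implies $nv>\log^Kn$ and $\Delta\ge n^{-\lambda}$. Normalize so that $\min\rho=1$ and $\max\rho=e^\Delta$. Let $A$ and $B$ now be dyadic cubes of volume $v$ that contain a maximizer and a minimizer of $\rho$. Then
\begin{equation}\label{flat}
\rho=e^\Delta+O(\Delta/\log^2n)\mbox{ on }A,\qquad \rho=1+O(\Delta/\log^2n)\mbox{ on }B .
\end{equation}

\step{Step 2: the case $\Delta\ge\delta$ or $\kappa=2$.}
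We have $Z_j=U(X_j)+\rho(X_j)\xi_j=\rho(X_j)Z_j^0$. Let $U_0$ be any value of $U$, so that $|U_0|\le C\log n$. Translate $\hat H_A$ and $\hat H_B$ by $-U_0$. By \eqref{pilotbound}, a common translation of $\nu_A$ and $\nu_B$ puts their supports in $[-C\delta_*,C\delta_*]$. Neither operation changes the comparison made in $T_{2n}$.

Let $\tilde Z_j=e^\Delta Z_j^0-U_0$ if $X_j\in A$, and $\tilde Z_j=Z_j^0-U_0$ if $X_j\in B$. By \eqref{flat},
\begin{equation}\label{move}
Z_j-U_0=\tilde Z_j+o(\Delta)(1+|\tilde Z_j|).
\end{equation}
Let $\tilde H_A$ and $\tilde H_B$ be the empirical laws of the $\tilde Z_j$. They are affine images of the empirical laws of the $Z_j^0$. Put $\tau=C\{\log n/(nv)\}^{1/2}$. The definition of $E_n$, \eqref{contract} and $T_{2n}\le t_n$ give
\begin{equation}\label{chain}
D(\tilde H_A*\nu_B,Q_A)\le\tau,\qquad D(\tilde H_B*\nu_A,Q_B)\le\tau,\qquad D(\hat H_A*\nu_B,\hat H_B*\nu_A)\le\tau .
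\end{equation}
Here $Q_A$ and $Q_B$ are the laws of $V+e^\Delta\xi$ and $V'+\xi$, for some variables $V$ and $V'$ independent of $\xi$. By \eqref{pilotbound} and \eqref{flat}, $|V|$ and $|V'|$ are at most $C\delta_*+o(\Delta)$.

Let $u=C_1\max(\delta_*,\Delta)$, with $C_1\ge1$ so large that $\max(|V|,|V'|)+|a|(e^\Delta-1)\le u/2$. In the present case, $nu^{\gamma_2}(\Delta/u)^2$ differs from $\cI_n(\Delta)$ by at most a fixed power of $\log n$. For large $K$, \eqref{contra} therefore gives
\[
\tau u^{-\gamma_1/2}\le\tau u^{-\gamma_2/2}=o(\Delta/u).
\]
Let $\Lambda_1$ and $\Lambda_2$ be the functionals built from $a_1$ and $a_2$, with $z_0=0$ and $z_0=a$. By \eqref{mass}, $Q_A$ and $Q_B$ are thin at both points, with the respective orders. Apply Lemma~\ref{stable}(i) to \eqref{chain}, and Lemma~\ref{stable}(ii), with $\eta=o(\Delta/u)$, to \eqref{move}. This yields
\begin{equation}\label{same}
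\Lambda_i(Q_A)-\Lambda_i(Q_B)=o(\Delta/u),\qquad i=1,2.
\end{equation}

On the other hand, Lemma~\ref{wave} gives $\Lambda_2(Q_B)-\Lambda_1(Q_B)=O(u^M)$ and
\[
\Lambda_2(Q_A)-\Lambda_1(Q_A)=E\Big[\Psi\Big\{\frac{V+(e^\Delta-1)a}{u}\Big\}-\Psi\Big(\frac Vu\Big)\Big]+O(\Delta+u^M).
\]
The expectation has modulus at least $|a|\Delta/(2u)$. Since $u\to0$ and $\Delta\ge n^{-\lambda}$, the remainders are $o(\Delta/u)$ for large $M$. This contradicts \eqref{same}.

\step{Step 3: the case $\Delta<\delta$ and $\kappa<2$.}
Now $\bar\gamma=\gamma_1+\gamma_2<1$. Put $\eta=\Delta/\log n$, take a dyadic $\ell\asymp\delta^{1/\beta}(\eta/\delta_*)^{1/\bar\beta}$, and let $J=J_\ell$. By Step 1 and \eqref{interp}, both $g$ and $\rho$ vary by $O(\eta)$ on cubes of side $\ell$. Since $n\delta^q=1$, we have $J\eta^{\gamma_2}\le J\eta^{\gamma_1}\le C$. For large $K$, \eqref{contra} gives
\begin{equation}\label{pairs}
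v\,n^2\ell^d\eta^{\bar\gamma}\asymp v\,n\delta^{\gamma_2}(\eta/\delta)^{\bar\gamma}(\eta/\delta_*)^{d/\bar\beta}\ge\log^2n .
\end{equation}
Consequently $vn^2\ell^d/J^2\ge c\log^2n$, which also implies $n^{-2}\le\ell^d\le v$. On $E_n$, the numbers $N$ of groups in $A$ and in $B$ thus satisfy $\log n/N=o(J^2\eta^{\bar\gamma})$.

Translate so that $|g|\le C\delta_*$. Within a group,
\[
e_k-e_j=\rho(X_k)(\xi_k-\xi_j)+O(\eta)(1+|\xi_j|).
\]
Let $x_0$ be a small constant, $C_2$ a large one, and
\[
I=[-x_0,x_0]\times[ae^\Delta-C_2\eta,\ ae^\Delta+C_2\eta].
\]
In $A$, by \eqref{flat}, $(e_j,e_k-e_j)\in I$ whenever $|\xi_j|\le\eta$ and $|\xi_k-\xi_j-a|\le2\eta$. A group contains such a pair if one half of it has a value of $\xi$ within $\eta$ of $0$ and the other half has one within $\eta$ of $a$. By \eqref{mass}, this has probability at least $cJ^2\eta^{\bar\gamma}$. Hence $\hat G_{A,\ell,J}(I)\ge cJ^2\eta^{\bar\gamma}$ on $E_n$.

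In $B$, $(e_j,e_k-e_j)\in I$ implies $|\xi_j|\le2x_0$ and $|\xi_k-\xi_j-ae^\Delta|\le C\eta$. The larger of $|\xi_j|$ and $|\xi_k-a|$ then lies between $c\Delta$ and $3x_0$. Consider the part of this event on which the larger one lies in $[x,2x]$. Apply the mass bound in \eqref{mass} to the smaller one and the density bound to the larger one. This shows that the part has probability at most $C\eta x^{\bar\gamma-1}$. Summing over dyadic $x\ge c\Delta$ gives $C\eta\Delta^{\bar\gamma-1}=o(\eta^{\bar\gamma})$, because $\bar\gamma<1$. A group has fewer than $J^2$ ordered pairs, so $\hat G_{B,\ell,J}(I)=o(J^2\eta^{\bar\gamma})$ on $E_n$. The bounds for $A$ and $B$ contradict $T_{1n}\le t_n$.

\step{Step 4: case (b).}
Since $F$ is not a point mass, there are smooth functions $\psi_1,\psi_2$, with compactly supported derivatives, such that
\[
E\psi_1'(\varepsilon)=E\varepsilon\psi_2'(\varepsilon)=1,\qquad E\varepsilon\psi_1'(\varepsilon)=E\psi_2'(\varepsilon)=0 .
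\]
For small $x_1,x_2$,
\[
E\psi_i\{x_1+(1+x_2)\varepsilon\}=E\psi_i(\varepsilon)+x_i+O(x_1^2+x_2^2).
\]
Also $|\int\psi_i\,d(G-G')|\le CD(G,G')$, and moving each point $z$ by at most $\eta(1+|z|)$, $\eta\le1/2$, changes $\int\psi_i\,dG$ by $O(\eta)$.

Suppose that $\omega=\max(\osc g,\osc\rho)>\delta_*$ for a candidate in $\cC$. Take two points at which $g$ or $\rho$ differs by $\omega$, and cubes $A,B$ around them of the size used in Step 1. Normalize $(g,\rho)$ to be $(0,1)$ at the second point. At the first it is then $(x_1,1+x_2)$ with $|x_1|+|x_2|\asymp\omega$. By \eqref{interp} and \eqref{soft}, $\int\psi_i\,d(\hat G_A-\hat G_B)=x_i+o(\omega)$ on $E_n$. But $D(\hat G_A,\hat G_B)=o(\omega)$, a contradiction. Hence \eqref{pilotbound} holds.

Under \eqref{contra}, relations \eqref{move} and \eqref{chain} follow as before. They give
\[
\Delta+O(\delta_*^2)+o(\Delta)=\int\psi_2\,d(Q_A-Q_B)=O(\tau)+o(\Delta).
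\]
Since $\beta\ge d/2$, we have $q\le4$ and $\delta_*^2\le n^{-1/2}\log n$. Therefore $nv\Delta^2\le C\log^2n$, contrary to \eqref{contra}. $\Box$

\subsection{Proof of the lower bound}

\pf{Proof of Theorem \ref{lower}}
Write $d_H$ for the Hellinger distance, and $x\lesssim y$ if $x\le Cy\log^Cn$ for a constant $C$ that does not depend on $K$. Increasing $\Delta_n$ if necessary, we may assume $\Delta_n\ge n^{-\lambda-1}$. We reveal how close each error is to a singular point, and then absorb the change of scale into a random regression function.

\step{Step 1: labels.}
Let $\chi(x)=\cos(\frac\pi2\log_2x)$ on $[1/2,2]$ and $\chi=0$ elsewhere, so that $\sum_{l\in\mathbb Z}\chi^2(2^lx)=1$ for $x>0$. For a large $l_0$, split $F$ into the following parts, each with a \emph{centre} and a \emph{width}:
\begin{itemize}
\item the atom at $a_i$, if any, with centre $a_i$ and width $0$;
\item for $l\ge l_0$, the density $\chi^2(2^l|y-a_i|)f(y)$, with centre $a_i$ and width $2^{-l}$;
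\item the remainder, with centre $a_1$ and width $1$.
\end{itemize}
Put $a_1=0$ if there is no singular point. Generate $\varepsilon_j$ by first drawing a part, called its label. Let $c_j$ and $w_j$ be its centre and width, and now write $\xi_j=\varepsilon_j-c_j$.

By \eqref{symbol} and the comparability noted before \eqref{mass}, a normalized part of the second kind has Fisher information at most $C4^l$ for location, and at most $C$ for scale about its centre. For the remainder both informations are finite, by Assumption B. So, given the label, for $1/2\le\rho\le2$,
\begin{equation}\label{hell}
d_H^2(x+\rho\xi_j,\ \xi_j)\le C\{x^2/w_j^2+(\rho-1)^2\},
\end{equation}
with the convention $0/0=0$.

\step{Step 2: the priors.}
Let $\beta_n=\beta+1/\log n$ and $\bar\beta_n=\min(\beta_n,1)$. Let $\mathbb H$ be the $L_2$ Sobolev space of order $\beta_n+d/2$ on $\mathbb R^d$. We use the following standard facts, whose constants are uniform in $n$:
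\begin{equation}\label{sob}
\|g\|_\infty\le C\|g\|_{\mathbb H},\qquad
\|gg'\|_{\mathbb H}\le C\|g\|_{\mathbb H}\|g'\|_{\mathbb H},\qquad
\|g(\cdot/h)\|_{\mathbb H}\le h^{-\beta_n}\|g\|_{\mathbb H}\quad(h\le1).
\end{equation}
Moreover, if at most $N$ of the functions $g_j$ are non-zero at any point, then
\begin{equation}\label{overlap}
\Big\|\sum g_j\Big\|_{\mathbb H}^2\le CN\sum\|g_j\|_{\mathbb H}^2 .
\end{equation}
To see this, fix an integer $M>\beta+d/2+1$ and let $\nabla_z^M$ be the $M$th difference with step $z$. By Plancherel's theorem, $\|g\|^2_{\mathbb H}$ is equivalent to $\int g^2+\iint|\nabla_z^Mg(x)|^2\|z\|^{-2\beta_n-2d}\,dx\,dz$. At each $(x,z)$ at most $(M+1)N$ of the differences are non-zero, and the Cauchy--Schwarz inequality gives \eqref{overlap}.

Let $W_0$ be the centred stationary Gaussian field with spectral density $(1+\|t\|^2)^{-\beta_n-d/2}$. Its Cameron--Martin space is $\mathbb H$. By Dudley's bound, the $k$th derivatives of its $l$th dyadic frequency block have expected supremum over $R$ at most $C(l+1)^{1/2}2^{l(k-\beta_n)}$. Hence
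\[
E\|W_0\|_\beta\le C\sum_{l\ge0}(l+1)^{1/2}2^{-l/\log n}\le C\log^{3/2}n .
\]
Put $W=W_0/\log^2n$. By the Cameron--Martin theorem, $d_H^2(W+g,W)\lesssim\|g\|^2_{\mathbb H}$. Both Gaussian results can be found in Gin\'e and Nickl (2016, Chapter 2).

With $\rho_n=\exp(r_n)$, consider the two mixtures
\[
(m,\sigma)=(sW,\ s)\qquad\mbox{and}\qquad(m,\sigma)=\big(s\{W-a_1(\rho_n-1)\},\ s\rho_n\big).
\]
In both, $m\in\cM$ with probability tending to one. It therefore suffices to show that the Hellinger distance between them tends to zero when the labels are observed as well.

The covariates and labels have the same law under both mixtures, and we condition on them. The data $Y_j/s(X_j)-c_j$ are then, respectively,
\[
W(X_j)+\xi_j\qquad\mbox{and}\qquad W(X_j)+b_j+\rho_n(X_j)\xi_j,\qquad b_j=\{\rho_n(X_j)-1\}(c_j-a_1).
\]
In the second expression, add a function $g\in\mathbb H$ to $W$ and subtract $g(X_j)$ from $b_j$. The function $g$ may depend on the covariates and the labels. By \eqref{hell}, the conditional squared Hellinger distance is
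\begin{equation}\label{cost}
\lesssim\ \|g\|_{\mathbb H}^2+\sum_j\frac{\{b_j-g(X_j)\}^2}{w_j^2}+\sum_j\{\rho_n(X_j)-1\}^2 .
\end{equation}
The last sum has expectation at most $Cnv_n\Delta_n^2\le Cv_n\cI_n(\Delta_n)$. If there are fewer than two singular points, all $b_j$ vanish and $g=0$ completes the proof. Otherwise, by \eqref{mass},
\begin{equation}\label{widths}
P(w_j\le x)\le Cx^{\gamma_1},\qquad P(w_j\le x,\ b_j\ne0)\le Cv_nx^{\gamma_2},\qquad x>0 .
\end{equation}

\step{Step 3: choice of $g$.}
Let $h=\delta^{1/\beta}/\log n$, so that $nh^d\delta^{\gamma_1}\le1/\log n$ and $h^{-\beta_n}\lesssim1/\delta$. Call $k$ \emph{narrow} if $w_k\le\delta$. By \eqref{widths}, $E\min(1,\delta^2/w_k^2)\le C\delta^{\gamma_1}$. Chernoff's bound then shows that, with probability tending to one,
\begin{equation}\label{sparse}
\max_j\sum_{k\ne j:\ \|X_k-X_j\|\le2h}\min(1,\delta^2/w_k^2)\le\log n .
\end{equation}

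Put $z_{jk}=(X_k-X_j)/h$. Let $\mathcal N_j$ be the set of narrow $k\ne j$ with $\|z_{jk}\|<1$. For a large constant $C_0\ge1$, define
\[
\zeta_{jk}=\max\big(w_k/\delta,\ \|z_{jk}\|^{\bar\beta_n}\big),\qquad
\Pi_j=\prod_{k\in\mathcal N_j}\frac{C_0}{\zeta_{jk}},\qquad
S_j=\min(\delta/w_j,\ \Pi_j).
\]
Every factor of $\Pi_j$ is at least one.

Fix a smooth function $\phi$ with $\phi(0)=1$ and support in the open unit ball. For $0<\|z\|<1$, put
\[
p_z(x)=\phi(x/\|z\|)\quad\mbox{if }\beta_n\le1,\qquad
p_z(x)=\phi(x)\,(1-x^Tz/\|z\|^2)\quad\mbox{if }\beta_n>1 .
\]
Then $p_z(0)=1$, $p_z(z)=0$ and $\|p_z\|_{\mathbb H}\le C\|z\|^{-\bar\beta_n}$. Let $\mathcal N_j'$ consist of the $k\in\mathcal N_j$ with $w_k/\delta\le\|z_{jk}\|^{\bar\beta_n}$, and define
\[
g_j(x)=\Big(\phi\prod_{k\in\mathcal N_j'}p_{z_{jk}}\Big)\Big(\frac{x-X_j}{h}\Big).
\]
This function equals one at $X_j$. It vanishes at $X_k$ for $k\in\mathcal N_j'$, and hence at every other covariate whose label has width zero. By \eqref{sob},
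\[
\|g_j\|_\infty\le C\prod_{k\in\mathcal N_j'}\frac{C_0}{\zeta_{jk}},\qquad \|g_j\|_{\mathbb H}\lesssim\frac{\Pi_j}{\delta}.
\]
For $k\in\mathcal N_j\setminus\mathcal N_j'$ we have $\zeta_{jk}=w_k/\delta$, so $|g_j(X_k)|/w_k\le C\Pi_j/\delta$. If $k$ is not narrow, $|g_j(X_k)|/w_k\le C(\Pi_j/\delta)(\delta/w_k)$. On the event \eqref{sparse}, it follows that
\[
\|g_j\|_{\mathbb H}^2+\sum_{k\ne j}g_j^2(X_k)/w_k^2\lesssim\Pi_j^2/\delta^2 .
\]

Take $g=\sum b_jg_j$, where the sum is over the $j$ with $\Pi_j<\delta/w_j$. These indices are narrow, so by \eqref{sparse} at most $1+\log n$ terms are non-zero at any point. Each index left out of the sum leaves a term $b_j^2/w_j^2=b_j^2S_j^2/\delta^2$. By \eqref{overlap} and the Cauchy--Schwarz inequality, the first two terms of \eqref{cost} are
\begin{equation}\label{cost2}
\lesssim\ \sum_{j:\ b_j\ne0}\Delta_n^2S_j^2/\delta^2 .
\end{equation}

\step{Step 4: the expected cost.}
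Let $\vartheta=\gamma_1+d/\bar\beta_n-1/\log n$. By A.1 and \eqref{widths}, for $0<x\le1$,
\[
P(k\in\mathcal N_j,\ \zeta_{jk}\le x\mid X_j)\le Ch^dx^{d/\bar\beta_n}(\delta x)^{\gamma_1}\le\frac{Cx^{\vartheta+1/\log n}}{n\log n}.
\]
Integrating gives $E(\zeta_{jk}^{-\vartheta};\,k\in\mathcal N_j\mid X_j)\le C/n$. By independence over $k$,
\[
E(\Pi_j^\vartheta\mid X_j)\le(1+C/n)^n\le C .
\]
Also, $\Pi_j$ does not involve the label of $j$. For $1\le x\le\delta/\Delta_n$ we have $x^{-\vartheta}\le Cx^{-\gamma_1-d/\bar\beta}$, because $\delta/\Delta_n$ is at most a power of $n$. Markov's inequality and \eqref{widths} now give, for $0<x\le\delta/\Delta_n$,
\[
P(b_j\ne0,\ S_j>x)\le Cv_n(\delta/x)^{\gamma_2}\min\big(1,\ x^{-\gamma_1-d/\bar\beta}\big).
\]
Consequently
\begin{align*}
E\sum_{j:\ b_j\ne0}\min\Big(1,\frac{\Delta_n^2S_j^2}{\delta^2}\Big)
&\le Cnv_n\delta^{\gamma_2}\Big(\frac{\Delta_n}{\delta}\Big)^2\int_0^{\delta/\Delta_n}x^{1-\gamma_2}\min\big(1,x^{-\gamma_1-d/\bar\beta}\big)\,dx\\
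&\lesssim v_n\,\cI_n(\Delta_n).
\end{align*}
Indeed, the integral is of order $(\delta/\Delta_n)^{2-\gamma_2}$ if $\Delta_n\ge\delta$, and is at most $C(\delta/\Delta_n)^{2-\kappa}\log n$ otherwise.

A squared Hellinger distance is at most $2$. So \eqref{cost}, \eqref{sparse} and \eqref{cost2} bound the squared distance between the mixtures by $Cv_n\cI_n(\Delta_n)\log^Cn+o(1)$. This tends to zero when $K>C$. $\Box$

\subsection{Proofs of the corollaries}

The function $\cI_n$ is non-decreasing. By \eqref{info} there is $c>0$ such that $\cI_n(xn^{-\lambda})\ge\min(x^c,n)$ for $x\ge1$, and $\cI_n(xn^{-\lambda})\le x^c$ for $x\le1$. The same holds for $\Delta^{d/\beta'}\cI_n(\Delta)$ around $n^{-\lambda'}$. Thus logarithmic factors in the information correspond to logarithmic factors in $\Delta$.

\pf{Proof of Corollary \ref{pitman}}
Under $H_{1,n}$, A.3 holds for a suitable $L_1$. Let
\[
r_\theta=\log(\sigma/s_\theta)=\Delta_nr+\log s_{\theta_0}-\log s_\theta .
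\]
For large $n$ and all $\theta\in\Theta$,
\begin{equation}\label{finite}
\|r_\theta\|_\beta\le C(\Delta_n+\|\theta-\theta_0\|),\qquad \osc r_\theta\ge c(\Delta_n+\|\theta-\theta_0\|).
\end{equation}
The first bound follows from differentiability. Near $\theta_0$, the second follows from a Taylor expansion and linear independence. Away from $\theta_0$, it follows from compactness and the identifiability in Assumption C.

By \eqref{finite}, $\osc_Ar_\theta\le C\ell^{\bar\beta}\osc r_\theta$ on cubes of side $\ell$. Hence $v_n(r_\theta)\ge c\log^{-2d/\bar\beta}n$. Under the condition in (a), Theorem~\ref{upper} therefore excludes every $s_\theta$. Part (b) is Theorem~\ref{lower} with $r_n=\Delta_nr$ and $v_n=1$. $\Box$

\pf{Proof of Corollary \ref{est}}
For (a), use \eqref{finite} with $\Delta_n=0$ and Theorem~\ref{upper}. The last assertion of (a) is Theorem~\ref{lower} with $r_n=\log(s_{\theta_n}/s_{\theta_0})$, where $\theta_n$ is the competing value.

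For (b), let $r=\log(\sigma/s)$ and $\Delta=\osc r$. Inequality \eqref{interp}, with $\beta'$ in place of $\beta$, gives $v_n(r)\ge c\Delta^{d/\beta'}\log^{-C}n$. Theorem~\ref{upper} then yields the upper bound.

For the lower bound, take $\Delta_n=2n^{-\lambda'}\log^{-K}n$ and $\ell=\Delta_n^{1/\beta'}\log n$. Let $r_n(x)=\Delta_n\phi\{(x-x_0)/\ell\}$, where $x_0$ is the centre of $R$ and $\phi$ is as above, with values in $[0,1]$. Then $\|r_n\|_{\beta'}\to0$ and $\osc r_n=\Delta_n$. For large $K$, Theorem~\ref{lower} applies to $s=1$ with $v_n\le C\ell^d$. Consider the test that rejects $\sigma=1$ when $\osc\log\hat\sigma\ge\Delta_n/2$. Under either hypothesis it errs only if $\osc\log(\sigma/\hat\sigma)\ge\Delta_n/2$. Its two maximal error probabilities add up to at least $1-o(1)$, which proves the claim. $\Box$

\section*{References}

\bib Aronow PM, Lopatto P (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

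\bib Chernozhukov V, Hong H (2004) Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica} 72, 1445--1480.

\bib Compton S, Schramm T (2026) Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

\bib Compton S, Valiant G (2025) Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint.

\bib Davies PL, Kovac A, Meise M (2009) Nonparametric regression, confidence regions and regularization. \emph{Ann. Statist.} 37, 2597--2625.

\bib Dette H, Neumeyer N, Van Keilegom I (2007) A new test for the parametric form of the variance function in non-parametric regression. \emph{J. Roy. Statist. Soc. Ser. B} 69, 903--917.

\bib Dobriban E, Mukherjee R, Robins JM, Wang Z (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

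\bib Dubhashi D, Ranjan D (1998) Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13, 99--124.

\bib Gin\'e E, Nickl R (2016) \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models.} Cambridge University Press.

\bib Hall P, Van Keilegom I (2009) Nonparametric ``regression'' when errors are positioned at end-points. \emph{Bernoulli} 15, 614--633.

\bib Ibragimov IA, Has'minskii RZ (1981) \emph{Statistical Estimation: Asymptotic Theory.} Springer, New York.

\bib Jirak M, Meister A, Rei\ss\ M (2014) Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.} 42, 1970--2002.

\bib Kotekal S, Kundu S (2025) Optimal heteroskedasticity testing in nonparametric regression. \emph{Ann. Statist.} 53 (arXiv:2310.12424).

\bib Pardo-Fern\'andez JC, Jim\'enez-Gamero MD (2018) A model specification test for the variance function in nonparametric regression. arXiv:1807.08702.

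\bib Rei\ss\ M, Selk L (2017) Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli} 23, 1022--1055.

\bib Shen Y, Gao C, Witten D, Han F (2020) Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48, 3589--3618.

\bib Stefanski LA, Carroll RJ (1990) Deconvoluting kernel density estimators. \emph{Statistics} 21, 169--184.

\bib Wang L, Brown LD, Cai TT, Levine M (2008) Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.

\bib Wang Q, Gao C (2026) Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

\bib Xu G, Liu H, Tong L, Kailath T (1995) A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43, 2982--2993.

\end{document}
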